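# THE COST OF CLOSING THE ORIENTATION GAP IN GEOMETRIC-STEERING MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric-Steering Muon turns a stale orientation $X$ toward the current gradient $G$ with a few matrix products. We ask how many products it takes to close the gap between $X$ and the polar factor of $G$, and whether knowing $X$ helps at all. Let $\kappa$ bound the condition number of $G$, and let $\theta$ bound the angle of the gap. Without $X$, every polynomial method needs degree $\Omega(\kappa)$ and $\log_2\kappa-O(1)$ products. We prove that $X$ lowers this exponent and this leading coefficient if and only if $\theta$ is acute. The optimal degree then lies between $\Omega(\kappa^{1/(1+\cos\theta)})$ and $\kappa^{\pi/(2\pi-2\theta)+o(1)}$, and for small angles it is $\kappa^{1/2+\Theta(\theta^2)}$. As $\theta\to0$, the optimal number of products approaches $\frac12\log_2\kappa$ to leading order. The lower bound holds even for coefficients tuned to the input, and even if the angle only has to shrink by a fixed amount.

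## 1 INTRODUCTION

Muon updates a weight matrix along an approximate polar factor of its momentum, computed by Newton–Schulz (NS) iterations (Jordan et al., 2024). When the objective changes, this factor can point away from the polar factor of the current gradient. Anonymous (2026) call the discrepancy the *orientation gap*. Their Geometric-Steering Newton–Schulz (GS-NS) transformation orthogonalizes the momentum, takes a tangent step toward the gradient, and applies one more NS iteration.

GS-NS has two inputs, a reference orientation and a signal. Its analysis shows that the tangent step has nonnegative alignment with the signal, but does not measure how much of the gap is closed. One could also close the gap by discarding the reference and orthogonalizing the signal from scratch. This raises our question: **is steering a stale orientation cheaper than starting again, and how does the cost depend on the gap?**

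The usual reduction to scalar polynomials does not answer this, because the two inputs do not commute. If the misalignment commutes with $G^\top G$, degree $\kappa^{1/2+o(1)}$ suffices at every acute angle. In general, we show that this fails at every positive angle.

We make three contributions.

- We prove that reducing a gap of angle $\theta$ by any fixed amount requires degree $\Omega(\kappa^{1/(1+\cos\theta)})$.
- We prove upper bounds whose exponent is within a factor $1.14$ of this at every acute angle. They identify the optimal exponent as $\frac12+\Theta(\theta^2)$ near zero and $1-\Theta(\frac\pi2-\theta)$ near a right angle.
- We give an explicit method, Reference-Filtered Newton–Schulz (RF-NS). At every acute angle it uses asymptotically fewer products than any reference-free method can.

## 2 RELATED WORK

**Polynomial Orthogonalization.** Scaled NS (Chen & Chow, 2014) and Polar Express (Amsel et al., 2025) optimize compositions of odd polynomials. Polar Switch (Du & Su, 2026) searches over more general circuits, in which each product can double the degree. These methods take one matrix as input, so all are subject to the $\log_2\kappa$ barrier. CacheMuon (Dev et al., 2026) reuses an earlier orthogonalizing transform and bounds the error by the drift of the Gram matrix. Our reference carries no singular-value information, and we do not assume small drift.

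**Polynomials on Sectors.** Chen et al. (2026) study matrices whose spectrum omits a wedge of angle $\varphi$, and show that the optimal filter degree scales as $\kappa^{\pi/\varphi}$. Our exponent $\pi/(2\pi-2\theta)$ is this sector exponent, which we transfer to the polar factor. For small angles we improve on it by also using transposes.

**Decay Estimates and Preconditioning.** Demko et al. (1984) derive decay of inverses of banded matrices from polynomial approximation. We argue in the other direction, using duality and the conjugation of Combes & Thomas (1973). Our decay proof uses a flow in the spirit of Wegner (1994), and our hard instance is a discretized Friedrichs (1948) model. The preconditioner in RF-NS resembles the multilevel sums of Bramble et al. (1990).

## 3 PRELIMINARIES

### 3.1 ORIENTATION GAP

Throughout, $\|\cdot\|$ is the operator norm and $\operatorname{sym}(M)=(M+M^\top)/2$. Let $G\in\mathbb R^{m\times n}$ have full column rank and polar decomposition $G=QP$, where $Q^\top Q=I$ and $P\succ0$. A reference $X$ with $X^\top X=I$ has *gap angle at most* $\theta$ if

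$$\operatorname{sym}(X^\top Q)\succeq(\cos\theta)I,\qquad\text{equivalently}\qquad\|X-Q\|\le2\sin(\theta/2).\tag{1}$$

For $\theta\le\pi/2$, this gives $\|(\cos\theta)X-Q\|\le\sin\theta$. Error $\sin\theta$ is therefore available without looking at $G$.

### 3.2 STEERING SCHEMES

A *steering scheme* is a straight-line program that starts from $G$, $X$ and identity matrices. Transposes and real linear combinations are free, and matrix products are counted. Arithmetic is exact.

The output is a noncommutative polynomial in $G,G^\top,X,X^\top$. After $k$ products its degree is at most $2^k$. Conversely, degree $D$ can be reached in $\lceil\log_2D\rceil$ rounds of parallel products. GS-NS is a scheme of bounded degree whose coefficients depend on the input through norms.

## 4 METHODS

### 4.1 WHAT A STALE ORIENTATION PROVIDES

NS reads the singular values through $G^\top G=P^2$, which squares the condition number. A reference gives access to

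$$A=X^\top G=CP,\qquad C=X^\top Q,\tag{2}$$

which contains only the first power of $P$. GS-NS forms this product and keeps its symmetric part. That part can be indefinite at any positive angle. The spectrum of $A$ itself, however, lies in the sector $|\arg z|\le\theta$.

### 4.2 REFERENCE-FILTERED NEWTON–SCHULZ

RF-NS iterates a polynomial $\psi$ on $I-\beta A$. The polynomial has an attracting fixed point at $0$, and a repelling fixed point at $1$ with *gain* $\lambda=\psi'(1)$. The basic choice costs one product:

$$\psi_\lambda(w)=w^2+(\lambda-2)(w^2-w),\qquad2<\lambda<3.\tag{3}$$

The $k$-th iterate isolates singular values below about $\lambda^{-k}$. We use these iterates only to initialize the inversion iteration of Schulz (1933) for a few matrices $G^\top G+\tau^2I$. Its limits do not depend on $X$, so the stale orientation does not bias the output.

**Algorithm 1 (RF-NS).** The parameters $\beta,\sigma,h,r,p,q,s$ are specified in Appendix A.

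1. Set $A\leftarrow X^\top G$, $F\leftarrow I-\beta A$, $B\leftarrow I$, $Z\leftarrow0$.
2. For $k=0,\dots,rh^2$:
   - If $k>0$, set $F\leftarrow\psi(F)$.
   - If $k>0$ and $h\mid k$, set $B\leftarrow B+\lambda^{2k}F^p(F^p)^\top$.
   - If $h^2\mid k$, set $H\leftarrow G^\top G+\lambda^{-2k}I$ and $S\leftarrow\sigma B$. Repeat $S\leftarrow2S-SHS$ for $q$ steps, then set $Z\leftarrow Z+\lambda^{-k}S$.
3. Set $Y\leftarrow GZ/5$. Repeat $Y\leftarrow\frac12Y(3I-Y^\top Y)$ for $s$ steps, and return $Y$.

## 5 COMPLEXITY ANALYSIS

**Assumption 5.1 (Conditioning).** The singular values of $G$ lie in $[1/\kappa,1]$.

**Assumption 5.2 (Bounded gap).** The reference satisfies $X^\top X=I$ and (1).

Let $D(\kappa,\theta,\varepsilon)$ be the least degree of a scheme with $\|Y-Q\|\le\varepsilon$ on all such inputs, in all dimensions. Let $N(\kappa,\theta,\varepsilon)$ be the least number of products. Asymptotics are for $\kappa\to\infty$, with $\theta$ and $\varepsilon\in(0,1)$ fixed.

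**Theorem 5.3 (Lower bound).** *Let $0<\theta\le\pi/2$ and $\varepsilon<\sin\theta$. There is $c>0$ such that, for every large $\kappa$, some square pair $(G,X)$ with $X=I$ satisfies Assumptions 5.1–5.2 and has the following property. Every polynomial with error at most $\varepsilon$ on this one pair has degree at least $c\,\kappa^{1/(1+\cos\theta)}$. In particular,*

$$N(\kappa,\theta,\varepsilon)\ge\frac{\log_2\kappa}{1+\cos\theta}-O(1).$$

*Remark 5.4.* One input defeats all coefficients, so computing norms, tuning the steering strength and branching cannot help. An orthogonal output with gap angle $\theta'<\theta$ rescales to error $\sin\theta'$, so the bound also applies to partial steering. Thus no fixed budget, including that of GS-NS, guarantees a fixed reduction of the angle uniformly in $\kappa$.

The case $\theta=\pi/2$ covers all larger angles and all reference-free methods. There the degree is $\Theta(\kappa)$, since odd polynomials of degree $O(\kappa)$ approximate $1$ on $[1/\kappa,1]$ to any fixed accuracy (see Eremenko & Yuditskii, 2007).

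**Theorem 5.5 (Degree).** *There is an absolute constant $C_0$ such that, for $0<\theta<\pi/2$,*

$$D(\kappa,\theta,\varepsilon)\le\kappa^{e(\theta)+o(1)},\qquad e(\theta)=\min\Big\{\frac{\pi}{2\pi-2\theta},\ \frac12+C_0\theta^2\Big\}.$$

*Remark 5.6.* We have $1/(1+\cos\theta)=\frac12+\frac12\tan^2(\theta/2)$. So for $\varepsilon<\sin\theta$, the two theorems determine up to constant factors how far the exponent is from $\frac12$ and how far it is from $1$. The second upper bound is nonconstructive, and our $C_0$ is very large.

**Theorem 5.7 (Products).** *For $0<\theta<\pi/2$, RF-NS gives*

$$N(\kappa,\theta,\varepsilon)\le(1+o(1))\frac{\log_2\kappa}{\log_2\lambda(\theta)},\qquad\lambda(\theta)=\max\Big\{2+\frac{\cos\theta}{21},\ 3-\tan^2\theta\Big\}>2.$$

*Moreover, for each integer $b\ge1$ there is $\vartheta_b>0$ such that $\theta<\vartheta_b$ implies*

$$N(\kappa,\theta,\varepsilon)\le\Big(\frac12+\frac1{2b}\Big)\log_2\kappa+O(\log^{2/3}\kappa).$$

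*Remark 5.8.* Theorem 5.7 and the first exponent in Theorem 5.5 use only $\|C\|\le1$, a positive lower bound on $\operatorname{sym}C$, and $|\arg v^*Cv|\le\theta$. They therefore cover any contraction $X$ satisfying the first inequality in (1). If $C$ commutes with $P$, we may replace $A$ by $\operatorname{sym}A=(\operatorname{sym}C)P$, for which this argument bound is zero. That gives exponent $\frac12$ at every acute angle.

*Remark 5.9.* Anonymous (2026) measure the gap in Frobenius norm. For square matrices, $\|X-Q\|_F\le\Delta<2$ implies (1) with $\cos\theta=1-\Delta^2/4$. Conversely, each block of our hard instance has a single planar rotation as its polar factor, so it obeys this Frobenius bound. For square inputs and input-independent coefficients, all three complexity bounds therefore hold for their gap with this substitution.

## 6 COMPARISON OF THE BOUNDS

Table 1 evaluates the theorems; we report no experiments. For comparison, scaled cubic NS gains a factor $3\sqrt3/2$ per two products, which corresponds to $1.45$ in the last column.

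**Table 1:** Exponents of $\kappa$ for the degree, and coefficients of $\log_2\kappa$ for the number of products.

| Gap angle | Lower bound (both) | Degree upper bound | RF-NS products |
|---|---|---|---|
| $\theta\to0$ | 1/2 | 1/2 | 1/2 |
| 15° | 0.508 | 0.546 | 0.646 |
| 30° | 0.535 | 0.600 | 0.707 |
| 60° | 0.666 | 0.750 | 0.984 |
| At least 90°, or no reference | 1 | 1 | – |

## 7 CONCLUSION

A stale orientation reduces the leading cost of orthogonalization exactly when its gap is acute, and the coefficient of $\log_2\kappa$ falls to $\frac12$ as the gap shrinks. The exact exponent at intermediate angles remains open. Our results concern worst-case, exact-arithmetic costs for large $\kappa$, and do not establish a speedup at current training budgets.

## A THEORETICAL ANALYSIS

Below, $K$ denotes constants independent of $\kappa$ and of the dimensions. Scalars added to matrices are multiples of $I$. We write

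$$S_\vartheta=\{z:|z|\le2,\ |\arg z|\le\vartheta\},\qquad W_\tau=(A+\tau)^{-1}.$$

### A.1 RESOLVENT ESTIMATES

**Lemma A.1 (Sector bound).** *Under Assumptions 5.1–5.2, fix $\theta<\vartheta<\pi/2$. For $z\ne0$ with $|\arg z|\ge\vartheta$,*

$$\|P(A-z)^{-1}\|+|z|\,\|(A-z)^{-1}\|\le K.\tag{4}$$

*If $f$ is holomorphic near $S_\vartheta$, then $\|f(A)\|\le K\log(2\kappa)\max_{S_\vartheta}|f|$.*

*Proof.* For complex unit $u$ we have $|u^*Cu|\le1$ and $\operatorname{Re}u^*Cu\ge\cos\theta$. Hence $|\arg u^*Cu|\le\theta$.

Now let $(A-z)v=g$ and $u=Pv$. Then $u^*Cu-z\,v^*Pv=u^*g$. Since $v^*Pv\ge0$, the left side has modulus at least $\cos\theta\sin(\vartheta-\theta)\|u\|^2$. Thus $\|u\|\le K\|g\|$ and $|z|\|v\|\le\|u\|+\|g\|$, which proves (4).

The singular values of $A$ lie in $[(\cos\theta)/\kappa,1]$. Apply Cauchy's formula on the boundary of $S_\vartheta\cap\{|z|\ge(\cos\theta)/(2\kappa)\}$. This contour encloses the spectrum, and the resolvent on it has norm at most $K/|z|$. □

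### A.2 LEMMAS

**Lemma A.2 (From preconditioners to the polar factor).** *Let $2\le\rho\le\kappa$, $r=\lceil\log_\rho\kappa\rceil$ and $\tau_j=\rho^{-j}$. Suppose symmetric matrices $B_0,\dots,B_r$ of degree at most $d$ have been computed, with*

$$\Lambda^{-1}W_{\tau_j}W_{\tau_j}^\top\preceq B_j\preceq\Lambda W_{\tau_j}W_{\tau_j}^\top.\tag{5}$$

*Then error $\varepsilon$ is reached with $O(r\log(\Lambda\log\kappa)+\log\rho)$ further products, and with degree $(d+2)(\Lambda\rho\log\kappa)^{O(1)}$.*

*Proof.* Let $H_j=P^2+\tau_j^2$ and $Y_*=\frac15G\sum_j\tau_jH_j^{-1}$. Then $Y_*=Q\phi(P)$, where

$$\phi(x)=\frac15\sum_j\frac{x\tau_j}{x^2+\tau_j^2}\in\Big[\frac1{10\rho},\frac45\Big]\qquad\text{for }x\in[1/\kappa,1].$$

The lower bound uses a term with $x/\rho<\tau_j\le x$. The upper bound sums $\min(x/\tau_j,\tau_j/x)$. Hence $s=O(\log\rho)$ NS steps bring $Y_*$ within $\varepsilon/2$ of $Q$, through iterates of norm at most $1$. An NS step is $8$-Lipschitz on the ball of radius $2$. It therefore suffices to compute $Y_*$ to error $\varepsilon8^{-s}/2$.

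By (4) and $\|(A+\tau_j)v\|\le\sqrt2\|H_j^{1/2}v\|$, the singular values of $H_j^{1/2}W_{\tau_j}$ lie in $[2^{-1/2},K]$. Start from $S=\sigma B_j$ with $\sigma=1/(K^2\Lambda)$. The residual $E=I-H_j^{1/2}SH_j^{1/2}$ has spectrum in $[0,1-1/(2K^2\Lambda^2)]$.

Each Schulz step squares $E$, and $\|\tau_jG(H_j^{-1}-S)\|\le\|E\|$. So $q$ steps with $2^q=O(\Lambda^2\log\kappa)$ suffice. The cost is $O(rq+s)$, and the degree is at most $3^s2^q(d+2)$. □

Call $\psi$ a *$\vartheta$-filter of gain $\lambda$* if there are $\beta,a,K>0$ such that $w_k(z)=\psi^{\circ k}(1-\beta z)$ satisfies

$$|1-w_k(z)|\le K\lambda^k|z|,\qquad|w_k(z)|\le K(1+\lambda^k|z|)^{-a}\qquad(z\in S_\vartheta,\ k\ge0).\tag{6}$$

**Lemma A.3 (Filters).** *The following are $\vartheta$-filters of gain $\lambda$:*

1. *$\psi_\lambda$ with $\lambda=2+(\cos\vartheta)/20$, for $\vartheta<\pi/2$;*
2. *$\psi_\lambda$ with $\lambda=3-\tan^2\varphi$, for $0<\vartheta<\varphi<\pi/4$;*
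3. *$w^2T_{2^b}(w)$ with $\lambda=4^b+2$, for some $\vartheta=\vartheta_b>0$, where $T_{2^b}$ is the Chebyshev polynomial.*

*Proof.* **Case 1.** Put $\gamma=\cos\vartheta$, $\alpha=\gamma/20$ and $\beta=\gamma/6$. Fix $z\ne0$, and set

$$s_k=1-|w_k|^2,\qquad d_k=|1-w_k|,\qquad t_k=\beta\lambda^k|z|.$$

Expanding (3) gives

$$d_{k+1}=d_k|1+(1+\alpha)w_k|,\qquad|w_{k+1}|^2=|w_k|^2\big[1-(1+\alpha)(s_k-\alpha d_k^2)\big].$$

Thus $d_k\le t_k$ as long as the orbit stays in the closed unit disc. Once $s_k\ge5\alpha$, the bound $d_k\le2$ gives $|w_{k+1}|^2\le(1-\alpha)|w_k|^2$, and this contraction persists.

Let $g(t)=\gamma t-\frac12(\gamma^2+\alpha)t^2$, so that $0\le g(t)\le\gamma t$ on $[0,1]$. Since $t_0\le\gamma/3$, we have $s_0\ge2\gamma t_0-t_0^2\ge g(t_0)$. If $t_k\le1$ and $g(t_k)\le s_k<5\alpha$, then

$$s_{k+1}\ge\lambda s_k-(1+\alpha)(s_k^2+\alpha t_k^2)\ge\lambda g(t_k)-(1+\alpha)(\gamma^2+\alpha)t_k^2\ge g(t_{k+1}).$$

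The second step uses monotonicity in $s_k\in[0,\frac14]$, and the third uses $3\lambda-2\le\lambda^2$.

The first index $k_*$ with $t_{k_*}\ge\frac13$ has $t_{k_*}\le1$, and $g\ge\gamma/4=5\alpha$ on $[\frac13,1]$. So the orbit stays in the disc and contracts from $k_*$ onward. This proves (6) with $\lambda^{-a}=\sqrt{1-\alpha}$.

**A criterion for the other cases.** At the repelling fixed point $1$ there is an entire function $\mathcal F$, real on the real axis, with $\mathcal F(\lambda\zeta)=\psi(\mathcal F(\zeta))$ and $\mathcal F(\zeta)=1-\zeta+O(\zeta^2)$ (Milnor, 2006, §8).

Suppose $\mathcal F$ maps the compact set $\{1\le|\zeta|\le\lambda,\ |\arg\zeta|\le\vartheta'\}$ into the attracting basin of $0$. Uniform geometric convergence then gives $|\mathcal F(\zeta)|\le K(1+|\zeta|)^{-a}$ and $|1-\mathcal F(\zeta)|\le K|\zeta|$ whenever $|\arg\zeta|\le\vartheta'$. For small $\beta$, write $1-\beta z=\mathcal F(\zeta)$ with $\zeta=\beta z(1+O(\beta))$. Then $w_k=\mathcal F(\lambda^k\zeta)$, so (6) holds for every $\vartheta<\vartheta'$.

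**Case 2.** The substitution $y=(\lambda-1)(1-w)/\lambda$ turns (3) into $y'=\lambda y(1-y)$. We claim that it preserves the rhombus

$$\mathcal R=\{|\arg y|<\varphi,\ |\arg(1-y)|<\varphi\}.$$

The two arguments have opposite signs, so $|\arg y'|<\varphi$. By conjugation symmetry, it remains to show $\operatorname{Im}(e^{i\varphi}y')<\sin\varphi$. By the maximum principle and the symmetry $y\mapsto1-y$, we need only the weak inequality on the edges $y=se^{\pm i\varphi}$, where $0\le s\le1/(2c)$ and $c=\cos\varphi$. On these edges, $\operatorname{Im}(e^{i\varphi}y')/\sin\varphi$ equals

$$\lambda\big(2cs-(4c^2-1)s^2\big)\qquad\text{and}\qquad\lambda s^2,$$

respectively. Both are at most $1$ because $\lambda=4-c^{-2}$.

The bounded domain $\mathcal R$ contains the attracting fixed point. By Vitali's theorem it lies in the basin. For $\vartheta<\vartheta'<\varphi$, all small nonzero $\zeta$ with $|\arg\zeta|\le\vartheta'$ correspond to points of $\mathcal R$. The functional equation now gives the criterion.

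**Case 3.** On $(-1,1)$ we have $|\psi(w)|\le w^2$, so this interval lies in the basin. By the functional equation, so does $\mathcal F([1,\lambda])$. The basin is open, so the criterion holds for some $\vartheta'>0$. □

For the small-angle bound, let $\mathcal K_\Delta$ be the class of complex square matrices $RP$, of any size, with $R$ unitary, $\|R-I\|\le\Delta$ and $0\preceq P\preceq I$. It is closed under direct sums and unitary conjugation.

**Lemma A.4 (Invertibility in a strip).** *There are absolute constants $\Delta_0,C_1>0$ with the following property. Let $0<\Delta\le\Delta_0$, and let $M(z)=M_{-1}e^{-iz}+M_0+M_1e^{iz}$ lie in $\mathcal K_\Delta$ for all real $z$. Then, for $0<t\le1$,*

$$\|(M(z)+t)^{-1}\|\le64/t\qquad\text{whenever }|\operatorname{Im}z|\le c_\Delta\,t^{1/2+C_1\Delta^2},$$

*where $c_\Delta>0$ depends only on $\Delta$.*

*Proof.* We lower the shift $t$ while tracking a factorization with a positive middle factor. The second derivative of that factor grows by only $1+O(\Delta^2)$ per stage.

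Put $\delta=3\Delta$, $L=2^{16}$ and $\omega=3\delta L^9$. Choose $\Delta_0$ so that $16L\omega^2\le1$. Write $\operatorname{Re}Y=(Y+Y^*)/2$.

**Real arguments.** If $M=RP\in\mathcal K_\Delta$, then $R^*(M+t)=(P+t)+t(R^*-I)$. Hence $\sigma_{\min}(M+t)\ge t/2$. Li (1995) shows that the polar factors of nonsingular square matrices $E,E'$ differ by at most

$$2\|E-E'\|/(\sigma_{\min}(E)+\sigma_{\min}(E')).$$

So the polar factor of $M+t$ is within $2\Delta$ of $R$, and within $\delta$ of $I$.

**Induction hypothesis.** Let $\mathsf H(\tau,y)$ assert that there are periodic holomorphic $U,Y,V$ near the strip $|\operatorname{Im}z|\le y$ such that:

- $M+\tau=UYV$;
- for real $z$, the matrices $U,V$ are unitary and $Y\succ0$;
- on the strip, with $T=U^{-1}V^{-1}$ and primes denoting $z$-derivatives,

$$\|U^{-1}\|,\|V^{-1}\|\le2,\qquad\|T-I\|\le2\delta,\qquad\|Y''\|\le\frac{\tau}{4Ly^2}.$$

For real $z$, the polar factor of $M+\tau$ is $UV$, and $T=V(UV)^{-1}V^{-1}$. So in fact $\|T-I\|\le\delta$ there.

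To start, take $\tau_0=100$. On $|\operatorname{Im}z|\le1$ we have $\|M(z)\|<5$. Define

$$Y=\big((M(\bar z)^*+\tau_0)(M(z)+\tau_0)\big)^{1/2}$$

by the binomial series, and set $U=(M+\tau_0)Y^{-1}$ and $V=I$. Both $Y$ and $U^{-1}$ are bounded by absolute constants on this strip. Cauchy's estimates give $\mathsf H(\tau_0,y_0)$ for some $y_0$ depending only on $\delta$.

**The flow.** Assume $\mathsf H(\tau,y)$ and put $\tau'=\tau/L$. For each $z$, solve the following system as $t$ decreases from $\tau$ to $\tau'$, with dots denoting $t$-derivatives:

$$\dot U=U\Omega,\qquad\dot V=\Omega V,\qquad\dot Y=\tfrac12(T+T^{-1}),\qquad\Omega Y+Y\Omega=\tfrac12(T-T^{-1}).$$

The vector field is holomorphic where $U,V$ are invertible and $\operatorname{Re}Y\succ0$, because there

$$\Omega=\tfrac12\int_0^\infty e^{-sY}(T-T^{-1})e^{-sY}\,ds.\tag{7}$$

Since $\frac{d}{dt}(UYV)=UTV=I$, the identity $M+t=UYV$ persists. For real $z$, the flow keeps $U,V$ unitary and $Y$ Hermitian. There it exists throughout, with $Y_t\succeq t/2$ and $\|T_t-I\|\le\delta$.

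Now let $z=x+iv$ with $|v|\le y$. Follow the flow while $w=\|T-I\|\le\omega$. Since $\dot Y-I=\frac12T^{-1}(T-I)^2$,

$$Y_t=Y_\tau-(\tau-t)+E_t,\qquad\|E_t\|\le\omega^2\tau.\tag{8}$$

The matrix $ivY_\tau'(x)$ is skew-Hermitian. Taylor's formula and (8), applied at both $z$ and $x$, give

$$\operatorname{Re}Y_t(z)\succeq Y_t(x)-\tau'/8-2\omega^2\tau\succeq t/4.$$

Also $\|T-T^{-1}\|\le3w$, so (7) gives $\|\Omega\|\le3w/t$. From $\dot T=-\Omega T-T\Omega$ we get $\|\dot T\|\le9w/t$. Grönwall's inequality yields

$$w\le2\delta L^9<\omega,\qquad\|U^{-1}\|,\|V^{-1}\|\le2L^{3\omega}\le4.$$

The solution therefore stays in a compact subset of the domain, reaches $\tau'$, and is holomorphic in $z$. Moreover,

$$\|(M(z)+t)^{-1}\|\le4\cdot\frac4t\cdot4\qquad(\tau'\le t\le\tau,\ |\operatorname{Im}z|\le y).\tag{9}$$

**Closing the induction.** Apply the three-lines theorem at $t=\tau'$, between the real axis and each edge of the strip. On $|\operatorname{Im}z|\le y/\sqrt L=y/256$ it gives

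$$\|T-I\|\le\delta(2L^9)^{1/256}\le2\delta,\qquad\|U^{-1}\|,\|V^{-1}\|\le4^{1/256}\le2.$$

On this narrower strip, Cauchy's estimate gives $\|E_{\tau'}''\|\le8\omega^2\tau/y^2$. Hence $\|Y_{\tau'}''\|\le(1+32L\omega^2)\tau/(4Ly^2)$. This proves $\mathsf H(\tau',y')$ with

$$y'=y\big/\sqrt{L(1+32L\omega^2)}\ \ge\ y\,L^{-1/2-2L\omega^2}.$$

Iterating and using (9) proves the lemma, since $2L\omega^2$ is an absolute constant times $\Delta^2$. □

**Lemma A.5 (From strips to polynomials).** *Let $0<\Delta\le\Delta_0$, $0<t\le1$ and $y=c_\Delta t^{1/2+C_1\Delta^2}$. For each $d$, there is one polynomial $f$ in two noncommuting variables, of degree at most $d$, such that*

$$\|f(M,M^*)-(M+t)^{-1}\|\le64e^{-yd}/t\qquad\text{for all }M\in\mathcal K_\Delta.$$

*Proof.* First fix $M$, and put $\widehat M=M\otimes I$. By Hahn–Banach, the distance from $(M+t)^{-1}$ to the values of such polynomials is attained by a linear functional of norm at most one that annihilates those values. Take a singular value decomposition of its representing matrix, which has trace norm at most one. This writes the functional as $E\mapsto\eta^*(E\otimes I)\xi$ with $\|\xi\|,\|\eta\|\le1$.

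Let $\mathcal V_k$ be the span of the words of length at most $k$ in $\widehat M,\widehat M^*$ applied to $\xi$. Then $\eta\perp\mathcal V_d$. Let $\mathcal N$ act as $k$ on $\mathcal V_k\ominus\mathcal V_{k-1}$ for $0\le k\le d$, and as $d+1$ on $\mathcal V_d^\perp$.

Both $\widehat M$ and its adjoint map $\mathcal V_k$ into $\mathcal V_{k+1}$. So $\widehat M$ is block tridiagonal in the eigenspaces of $\mathcal N$, and $e^{iz\mathcal N}\widehat Me^{-iz\mathcal N}$ satisfies the hypothesis of Lemma A.4. At $z=-iy$ this gives

$$e^{y(d+1)}\big|\eta^*(\widehat M+t)^{-1}\xi\big|=\big|\eta^*e^{y\mathcal N}(\widehat M+t)^{-1}e^{-y\mathcal N}\xi\big|\le64/t.$$

A suitable $f$ therefore exists for each $M$. By direct sums, one exists for each finite family.

Finally, work in the finite-dimensional space of polynomials of degree at most $d$, modulo those vanishing on $\mathcal K_\Delta$. Evaluation on some finite family is injective on this quotient, so the constraints from that family define a compact set. The finite intersection property gives a single $f$ for the whole class. □

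### A.3 PROOFS OF THE MAIN THEOREMS

**Proof of Theorem 5.3.** Fix $\theta_1\in(0,\theta)$ with $\sin\theta_1>\varepsilon$. We construct a constant $b$ and a real matrix polynomial $M(x)$ of degree at most two, with $M(-x)=M(x)^\top$. With $\ell=b/\kappa$, it will satisfy:

- **(a)** For $|x|\le1$, the singular values of $M(x)$ lie in $[\ell,b]$. Its polar factor $Q(x)$ rotates one plane by at most $\theta$ and fixes the complement.
- **(b)** At some $0<x_0\le K\kappa^{-1/(1+\cos\theta)}$, the rotation angle is at least $\theta_1$.

For $\theta=\pi/2$, take $M(x)=\begin{pmatrix}\ell&-x\\x&\ell\end{pmatrix}$, $b=2$ and $x_0=\ell\tan\theta_1$.

For $\theta<\pi/2$, put $p=\tan^2(\theta/2)\in(0,1)$ and $b=1+1/p+(1-p)^{-1/2}$. Define

$$\Sigma(u)=\frac1p+\int_0^1\frac{s^{-p}}{s+u}\,ds.$$

Compare this with $\int_0^\infty s^{-p}(s+u)^{-1}ds=\pi u^{-p}/\sin(\pi p)$. The function $\Sigma$ is larger, by at most $1/p$, and its derivative is smaller in modulus, by at most $1$. Writing $g(u)=-u\Sigma'(u)/\Sigma(u)$, we obtain

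$$\Sigma(u)>u^{-p},\qquad g(u)<p,\tag{10}$$

and $g(u)\to p$ as $u\to0$. Set $u_0=L\ell$ for a sufficiently large constant $L$. For large $\kappa$,

$$(1-2/L)\,g(u_0)>\tan^2(\theta_1/2).\tag{11}$$

Replace $s^{-p}ds$ by a finite atomic measure $\sum_ja_j^2\delta_{s_j}$ on $[0,1]$ with the same mass $1/(1-p)$. As the discretization is refined, $\Sigma$ and $\Sigma'$ converge uniformly on $[2\ell,b+1]$. We may therefore keep (10) on that interval, and keep (11). With $S=\operatorname{diag}(s_j)$, set

$$M(x)=\begin{pmatrix}\ell+x^2/p&-xa^\top\\xa&S+\ell\end{pmatrix}.$$

Then $\operatorname{sym}M(x)\succeq\ell$ and $\|M(x)\|\le b$, which gives the singular-value bounds.

Let $J=\operatorname{diag}(-1,I)$. The matrix $H=JM(x)$ is symmetric, its first diagonal entry is negative, and its lower block is positive definite. So it has exactly one negative eigenvalue $-\mu$, with $\mu\in[\ell,b]$. Put $u=\mu+\ell$. The eigenvalue equations give the eigenvector $v=(1,-x(S+u)^{-1}a)$ and the relation

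$$u-2\ell=x^2\Sigma(u).\tag{12}$$

The polar factor $Q(x)=J\operatorname{sign}(H)$ is a product of two reflections. It rotates one plane by $2\phi$, where $\phi$ is the angle between $v$ and the first coordinate axis. By (10) and (12),

$$\tan^2\phi=-x^2\Sigma'(u)=(1-2\ell/u)\,g(u)<p.$$

This proves (a). Equation (12) determines $u$ uniquely, since $\Sigma$ decreases. Choose $x_0>0$ so that $u=u_0$. Then (11) gives $2\phi>\theta_1$, and (10) gives $x_0^2\le u_0^{1+p}$. Since $(1+p)/2=1/(1+\cos\theta)$, this proves (b).

It remains to build one input. Put $t_0=\arcsin x_0$. Take a finite $1/(4\kappa)$-net $\mathcal T$ of $[-\pi/2,\pi/2]$ containing $\pm t_0$, and let

$$G=\bigoplus_{t\in\mathcal T}M(\sin t)/b,\qquad X=I.$$

This pair satisfies both assumptions. Suppose a polynomial of degree $d\le\kappa$ has error at most $\varepsilon$ on it; larger degrees need no argument. Its value $Y(t)$ at $M(\sin t)/b$ is a trigonometric polynomial of degree at most $2d$, with norm at most $2$ on $\mathcal T$.

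Let $\Gamma=\max_t\|Y(t)\|$. Bernstein's inequality gives $\|Y'\|\le2d\Gamma$. Hence $\Gamma\le2+\Gamma/2$, so $\Gamma\le4$. Since $Q(-x_0)=Q(x_0)^\top$, property (b) gives

$$2\sin\theta_1-2\varepsilon\le\|Y(t_0)-Y(-t_0)\|\le16\,d\,t_0.$$

Thus $d\ge c\,\kappa^{1/(1+\cos\theta)}$. □

**Proof of Theorem 5.5.** For each $\tau\in[1/(2\kappa),1]$, it suffices to find $\widetilde W$ of the stated degree with $\|\widetilde W-W_\tau\|\le\frac14$. Indeed, then $\|W_\tau^{-1}\widetilde W-I\|\le\frac12$, so $\widetilde W\widetilde W^\top$ satisfies (5) with $\Lambda=4$. Lemma A.2 with $\rho=2$ finishes the computation.

*First exponent.* Fix $\theta<\vartheta<\pi/2$ and $1<\nu<2-2\vartheta/\pi$. Choose $c\ge4$ so large that $c|1-t|^\nu\le2$ implies $|\arg t|\le\pi-\vartheta-\nu\pi/2$. For $|t|<1$, consider

$$\Phi(t)=\big(tA+c(1-t)^\nu\big)^{-1}.$$

If $c|1-t|^\nu\ge2$, its norm is at most $1$. Otherwise (4) applies with $z=-c(1-t)^\nu/t$. So $\Phi$ is holomorphic in the disc, with $\|\Phi(t)\|\le K(1-|t|)^{-2}$.

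Its $k$-th Taylor coefficient is a real polynomial in $A$ of degree at most $k$. By Cauchy's estimate, this coefficient has norm at most $K(k+1)^2$. Choose $h\in(0,\frac12]$ with $ch^\nu/(1-h)=\tau$. Then $W_\tau=(1-h)\Phi(1-h)$ and $h\ge(\tau/2c)^{1/\nu}$. Truncating the series at degree $O(\kappa^{1/\nu}\log\kappa)$ gives $\widetilde W$. Now let $\nu$ approach $2-2\theta/\pi$.

*Second exponent.* By enlarging $C_0$, we may assume $4\theta\le\Delta_0$. Put

$$E=QX^\top+(I-QQ^\top)(I-XX^\top).$$

Then $EX=Q$ and $E^\top EX=X$. Also

$$E-I=(Q-X)X^\top-Q(Q-X)^\top(I-XX^\top),$$

so $\|E-I\|\le2\theta$. The polar factor $R$ of $E$ therefore satisfies $RX=Q$ and $\|R-I\|\le4\theta$. It follows that $GX^\top=R\,(XPX^\top)\in\mathcal K_{4\theta}$.

Lemma A.5 approximates $(GX^\top+\tau)^{-1}$ within $\frac14$ in degree $O(\kappa^{1/2+16C_1\theta^2}\log\kappa)$. Taking real parts of the coefficients does not increase the error on real inputs. The identity $W_\tau=X^\top(GX^\top+\tau)^{-1}X$ then gives $\widetilde W$. □

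**Proof of Theorem 5.7.** Let $\psi$ be a $\vartheta$-filter of gain $\lambda$, with $\theta<\vartheta<\pi/2$, whose evaluation costs $c_\psi$ products. Take $\beta,a$ from (6), and set

$$p=\lceil1/a\rceil,\qquad h=\lceil\log^{1/3}\kappa\rceil,\qquad\rho=\lambda^{h^2},\qquad r=\lceil\log_\rho\kappa\rceil.$$

Put $f_0=1$ and $f_i=w_i^p$ for $i>0$. On $S_\vartheta$,

$$|f_i|\le K/(1+\lambda^i|z|),\qquad|1-f_i|\le K\lambda^i|z|.\tag{13}$$

Fix a multiple $k\le rh^2$ of $h^2$, and let $\tau=\lambda^{-k}$. At this step, Algorithm 1 holds $B=\sum_i\lambda^{2i}f_i(A)f_i(A)^\top$, where $i$ ranges over $0,h,\dots,k$. We verify (5).

By (13), the function $\lambda^i(z+\tau)f_i$ is bounded by $K$ on $S_\vartheta$. Lemma A.1 gives $\|W_\tau^{-1}\lambda^if_i(A)\|\le K\log\kappa$. Hence

$$B\preceq K(\log\kappa)^3\,W_\tau W_\tau^\top.$$

For the reverse inequality, set $m_i=f_{i-h}-f_{i+h}$, reading $f_{-h}$ as $1$ and $f_{k+h}$ as $0$. Telescoping gives $\sum_if_im_i=1$. On $S_\vartheta$ we have $|z+\tau|\ge\max(|z|,\tau)$, so (13) gives $|m_i/(z+\tau)|\le K\lambda^{i+h}$. By Lemma A.1,

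$$W_\tau=\sum_i\lambda^if_i(A)E_i,\qquad E_i=\lambda^{-i}m_i(A)W_\tau,\qquad\|E_i\|\le K\lambda^h\log\kappa.$$

Cauchy–Schwarz yields $W_\tau W_\tau^\top\preceq K\lambda^{2h}(\log\kappa)^3B$.

Thus (5) holds with $\log\Lambda=O(h)$, and Lemma A.2 supplies $\sigma,q,s$. The algorithm evaluates $\psi$ at most $\log_\lambda\kappa+h^2$ times. Since $r=O(h)$, the updates of $B$, the Schulz steps and the final NS steps each cost $O(h^2)$ products in total. The number of products is therefore at most

$$c_\psi\log_\lambda\kappa+O(\log^{2/3}\kappa).$$

Now apply Lemma A.3. In Case 1, take $\cos\vartheta=\frac{20}{21}\cos\theta$. In Case 2, available for $\theta<\pi/4$, let $\varphi$ decrease to $\theta$. Both have $c_\psi=1$, which proves the first claim.

In Case 3, the recurrence $T_{2j}=2T_j^2-1$ computes $T_{2^b}$ in $b$ products, the first of which is $w^2$. So $c_\psi=b+1$, while $\log_2\lambda>2b$. This proves the second claim. □
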